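\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\tail}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{The worst-case redundancy of\\ rate--distortion--perception coding under squared error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{theis2021} showed that variable-length codes with shared randomness can encode $N$ i.i.d.\ samples, each subject to distortion and perception constraints, in $NR+\log(NR+1)+O(1)$ nats, where $R$ is the \textit{rate--distortion--perception function}. Their proof does not require a convex divergence. We determine how far this bound can be improved for squared error and sources in $\Real^M$ with finite second moment. For every convex divergence, the largest excess over $NR$ among all sources and thresholds is $\frac12\log N+\log M$, up to an absolute constant. When the divergence may also be chosen arbitrarily, the answer becomes $\log N+\log M$ for $M\ge2$ and is unchanged for $M=1$. If the dimension is unrestricted and only an upper bound of at least 3 nats is placed on $R$, the original bound is optimal up to a constant, even under perfect realism.
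\end{abstract}

\section{Introduction}

A lossy code is often asked to produce reconstructions that are close to the data and also distributed like the data. \citet{blau2019} described the rate needed to meet both demands by the \textit{rate--distortion--perception function} (RDPF), and \citet{theis2021} proved the matching coding theorem. Their code applies the channel simulation scheme of \citet{li2018} to a block of $N$ samples. If the RDPF equals $R$, its cost exceeds $NR$ by at most
\begin{align}
\log(NR+1)+O(1). \label{eq:tw}
\end{align}
The constraints hold for every sample separately. This allowed Theis and Wagner to drop the assumption that the divergence measuring realism is convex.

We call the smallest possible excess the \textit{redundancy}. For the one-shot simulation of an arbitrary channel, the logarithm in Equation~\ref{eq:tw} is necessary \citep{braverman2014,li2018}, and even the best constant at large rates is known \citep{li2026}. For a fixed channel whose information density has finite variance, $\frac12\log N+o(\log N)$ suffices \citep{sriramu2024}. \citet{hill2026} and \citet{flamich2026} characterized the cost of simulating a given channel to within a constant. Logarithmic redundancies are also known in classical lossy coding of a fixed finite-alphabet source \citep{zhang1997,fan2026}.

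These results do not decide whether Equation~\ref{eq:tw} can be improved for the RDPF under a standard distortion. A code is free to choose its channel, so it may be able to avoid the hard ones, and it only has to control each sample separately. The refined upper bounds, in turn, contain terms that depend on the source and the operating point. Dithered quantization gives a bound for squared error that is free of such terms, but it is linear in the number of coordinates and does not address realism \citep{ziv1985,zamir1992}.

We find the worst-case redundancy for squared error and sources in $\Real^M$ with finite second moment. Up to absolute constants, and for all $N$ and $M$, it is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $M=1$ & $M\ge2$\\
\midrule
any given convex divergence & $\frac12\log N$ & $\frac12\log N+\log M$\\[2pt]
worst divergence & $\frac12\log N$ & $\log N+\log M$\\
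\bottomrule
\end{tabular}
\end{center}
Convexity plays no role in the coding theorem, but from dimension two on it halves the coefficient of $\log N$ in the worst case. We also show that Equation~\ref{eq:tw} cannot be improved in terms of $N$ and the rate alone, even under perfect realism. Section~\ref{sec:prelim} contains the definitions, Section~\ref{sec:upper} the upper bounds, and Section~\ref{sec:lower} the examples that match them.

\section{Preliminaries}
\label{sec:prelim}

The source $X\sim P$ takes values in $\Real^M$ and satisfies $\E\|X\|^2<\infty$. We write $Y$ for its reconstruction. Logarithms are natural unless a base is given, and rates are in nats. The letter $C$ denotes an absolute constant whose value may change between occurrences. A \textit{divergence} is any function $D[P,Q]\in[0,\infty]$ that vanishes exactly when $P=Q$.

\begin{definition}
Let $0<\theta_d<\infty$ and $0\le\theta_D\le\infty$. A pair $(X,Y)$ with $X\sim P$ is \textit{feasible} if
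\begin{align}
\E\|X-Y\|^2\le\theta_d\quad\text{and}\quad D[P,P_Y]\le\theta_D.
\end{align}
The \textit{RDPF} $R=R(\bm\theta)$ is the infimum of $I[X,Y]$ over feasible pairs \citep{blau2019}.
\end{definition}

The choice $\theta_D=0$ is called \textit{perfect realism}. It means $P_Y=P$, whatever the divergence. We will see in the proof of Theorem~\ref{th:any} that $R$ is always finite.

\begin{definition}
An \textit{$N$-letter code} for i.i.d.\ samples $X^N$ consists of a random variable $U$ independent of $X^N$, a message $K=f(X^N,U)\in\mathbb N_0$, and reconstructions $Y^N=g(K,U)$. It is \textit{feasible} if every pair $(X_n,Y_n)$ is feasible. The \textit{redundancy} is
\begin{align}
\Delta_N=\inf H[K\mid U]-NR,
\end{align}
where the infimum is over feasible $N$-letter codes.
\end{definition}

These are the codes of \citet{theis2021}. As in their converse, the independence of the samples gives
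\begin{align}
H[K\mid U]\ \ge\ \sum_{n\in\mathcal B}I[X_n,Y_n]+H[K\mid U,X_{\mathcal B}] \label{eq:split}
\end{align}
for every set $\mathcal B$ of letters. Taking all letters shows that $\Delta_N\ge0$.

Our results for convex divergences use only the following weaker property.

\begin{definition}
A divergence is \textit{star-shaped} if $D[P,(1-s)Q+sP]\le D[P,Q]$ for all $P,Q$ and $s\in[0,1]$.
\end{definition}

In words, mixing real data into the reconstructions does not make them less realistic. Every divergence that is convex in $Q$ is star-shaped, and the property survives increasing transformations. It therefore covers $f$-divergences, Wasserstein distances and integral probability metrics.

\begin{definition}
For a pair with $I[X,Y]<\infty$, the \textit{information density} and its \textit{conditional variance} are
\begin{align}
\imath(x,y)=\log\frac{dP_{X,Y}}{d(P_X\otimes P_Y)}(x,y)\quad\text{and}\quad V=\E\,\mathrm{Var}[\imath(X,Y)\mid Y].
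\end{align}
The pair is \textit{Gibbs with slope $\lambda\ge0$} if $\imath(x,y)=u(x)+v(y)-\lambda\|x-y\|^2$ holds $P_X\otimes P_Y$-almost everywhere for real-valued measurable $u$ and $v$.
\end{definition}

Besides textbook inequalities, we use three published facts.
\begin{itemize}
\item[(F1)] If $P$ and $Q$ have finite second moments and $\lambda\ge0$, then $I[X,Y]+\lambda\E\|X-Y\|^2$ has a unique minimizer among couplings of $P$ and $Q$. This minimizer is Gibbs with slope $\lambda$ \citep[see][Section 4]{nutz2022}.
\item[(F2)] If $\pi^*$ minimizes $D_{\rm KL}[\,\cdot\,\|\,\mu]$ over a convex set containing $\pi$, with finite minimum, then $D_{\rm KL}[\pi\|\mu]\ge D_{\rm KL}[\pi\|\pi^*]+D_{\rm KL}[\pi^*\|\mu]$ \citep{csiszar1975}.
\item[(F3)] If the largest atom of an integer-valued random variable is $q<1$, then the largest atom of a sum of $N$ independent copies is at most $Cq/\sqrt{N(1-q)}$ \citep{kesten1969}.
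\end{itemize}

\section{Achievable redundancy}
\label{sec:upper}

The overhead of channel simulation is governed by the fluctuations of $\imath(X,Y)$ given $Y$. The next lemma expresses this known principle in the form we need. Its code is a Poisson version of the rejection sampling code of \citet{hill2026}; see also \citet{flamich2026}.

\begin{lemma}
\label{lem:sim}
Let $I[X,Y]<\infty$ and let $a$ be a real measurable function. There is an $N$-letter code in which every $(X_n,Y_n)$ is distributed as $(X,Y)$ and
\begin{align}
H[K\mid U]-NI[X,Y]\le\min\Big\{\log\big(2e(1+N\,\E|\imath(X,Y)-a(Y)|)\big),\ \tfrac12\log\big(2\pi e(1+NV)\big)\Big\}.
\end{align}
\end{lemma}
\begin{proof}
First let $N=1$. Let $U$ enumerate the points $(y_i,\gamma_i,t_i)$ of a Poisson process with intensity $P_Y(dy)\,e^\gamma d\gamma\,dt$, where $\gamma\in\Real$ and $t>0$. Given $X=x$, the points with $\gamma_i\le\imath(x,y_i)$ arrive in $t$ at rate $\int e^{\imath(x,y)}P_Y(dy)=1$. Let $K$ index the first of them and put $Y=y_K$. Then $Y$ has the required conditional law, $\E t_K=1$, and $\gamma_K=\imath(X,Y)-S$ with $S\sim\mathrm{Exp}(1)$ independent of $(X,Y)$.

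For any conditional density $q(\gamma\mid y)$, the weights $\omega_i=q(\gamma_i\mid y_i)e^{-\gamma_i-t_i}$ depend only on $U$ and satisfy $\E\sum_i\omega_i=1$. The inequalities of Gibbs and Jensen give
\begin{align}
H[K\mid U]\le\E\log\frac{\sum_i\omega_i}{\omega_K}\le-\E\log\omega_K=I[X,Y]-\E\log q(\gamma_K\mid Y).
\end{align}
Now apply this to $N$ independent copies of the pair. The first bound follows when $q$ is the Laplace density with center $\sum_na(y_n)$ and scale $1+N\E|\imath-a|$. The second follows when $q$ is the normal density with mean $\sum_n\E[\imath\mid Y=y_n]-1$ and variance $1+NV$.
\end{proof}

We begin by replacing the rate in Equation~\ref{eq:tw} with the dimension. Like \citet{ziv1985}, we compare with a cubic quantizer, although here the quantizer appears only in the analysis.

\begin{theorem}
\label{th:any}
For every source in $\Real^M$ with finite second moment, every divergence, and all $\bm\theta$ and $N$,
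\begin{align}
\Delta_N\le\log N+\log M+4.
\end{align}
\end{theorem}
\begin{proof}
Let $h^2=2\theta_d/M$ and $A=\lfloor X/h\rfloor$, coordinatewise. The second moment makes $H[A]$ finite. A conditionally independent copy of $X$ given $A$ has law $P$ and distortion at most $2M h^2/4=\theta_d$. Hence $R\le H[A]$.

Take a feasible pair with $I[X,Y]\le R+\eps$, and let $B=\lfloor Y/h\rfloor$. Then $\E\|A-B\|_1\le M+\sqrt{M\theta_d}/h=(1+2^{-1/2})M$. Comparison with the distribution $3^{-M}2^{-\|k\|_1}$ on $\mathbb Z^M$ shows that
\begin{align}
\max\{H[A\mid B],H[B\mid A]\}\le H[A-B]\le M\log3+(1+2^{-1/2})M\log2\le2.3M.
\end{align}
Put $a(Y)=-\log P_B(B)$ and write
\begin{align}
\imath(X,Y)-a(Y)=\xi+\log P_{B\mid X}(B\mid X).
\end{align}
Here $\xi$ is the log-likelihood ratio of $P_{X\mid Y}$ to $P_{X\mid B}$. Thus $\E e^{-\xi}\le1$, so the negative part of $\xi$ has mean at most $1/e$. Moreover,
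\begin{align}
\E\xi=I[X,Y]-I[X,B]\le H[A]+\eps-I[A,B]=H[A\mid B]+\eps.
\end{align}
For small $\eps$ it follows that
\begin{align}
\E|\imath-a|\le H[A\mid B]+\eps+2/e+H[B\mid X]\le4.6M+1.
\end{align}
Lemma~\ref{lem:sim} now gives $\Delta_N\le N\eps+\log(13.2\,eNM)$. Let $\eps\to0$.
\end{proof}

To halve the coefficient of $\log N$, we need a second moment in place of a first. For Gibbs pairs the geometry of $\Real^M$ supplies it, with no further moment assumption on the source.

\begin{lemma}
\label{lem:var}
Let $(X,Y)$ be Gibbs with slope $\lambda$. If $M=1$, then $V\le4$. For any $M$, if $\lambda\E\|X-Y\|^2\le2M$, then $V\le171M^2$.
\end{lemma}
\begin{proof}
If $\lambda=0$, then $X$ and $Y$ are independent and $V=0$. Otherwise we rescale so that $\lambda=1$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. The variable $\delta=\imath(X',Y)-\imath(X,Y)$ is symmetric, so
\begin{align}
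V=\tfrac12\E\delta^2=\int_0^\infty2t\,\Prob(\delta>t)\,dt. \label{eq:V}
\end{align}
Below, $x$ and $x'$ range over the set of full measure on which $\int e^{\imath(x,y)}P_Y(dy)=1$. Fix $x$. The function $\ell_{x'}(y)=\imath(x',y)-\imath(x,y)$ is affine with gradient $2(x'-x)$, and Markov's inequality gives
\begin{align}
\Prob(\ell_{x'}(Y)>t\mid X=x)\le e^{-t}. \label{eq:half}
\end{align}

If $M=1$ and $t>0$, each set $\{\ell_{x'}>t\}$ is empty or an open half-line. Half-lines with the same orientation are nested, so the union over all $x'$ has conditional probability at most $2e^{-t}$. Hence $\Prob(\delta>t)\le2e^{-t}$ and $V\le4$.

For general $M$ and $r>0$, let $\mathcal S_x$ consist of those $y$ with $\|y-x\|\le r$ for which $\ell_{x'}(y)>t$ for some $x'$ with $\|x'-x\|\le2r$. By comparing volumes, a maximal $t/(8r)$-separated subset of $\mathcal S_x$ has at most $(1+16r^2/t)^M$ points. The balls of radius $t/(8r)$ around these points cover $\mathcal S_x$. On each ball, the function $\ell_{x'}$ belonging to its center exceeds $t/2$, because its gradient has norm at most $4r$. By Equation~\ref{eq:half},
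\begin{align}
\Prob(Y\in\mathcal S_x\mid X=x)\le(1+16r^2/t)^Me^{-t/2}.
\end{align}
If $\delta>t$, then $Y\in\mathcal S_X$ unless $\|X-Y\|>r$ or $\|X'-Y\|>r$. Each of these two events has probability at most $2M/r^2$. Choosing $r^2=t(e^{t/(4M)}-1)/16$ yields
\begin{align}
\Prob(\delta>t)\le e^{-t/4}+\frac{64M}{t(e^{t/(4M)}-1)}.
\end{align}
We use this in Equation~\ref{eq:V} for $t\ge8M$, and bound the probability by $1$ for smaller $t$:
\[
V\le64M^2+32+512M^2\log\frac1{1-e^{-2}}\le171M^2. \qedhere
\]
\end{proof}

The slope is where convexity enters.

\begin{theorem}
\label{th:convex}
Suppose that the divergence is star-shaped or that $M=1$. For every source in $\Real^M$ with finite second moment, and all $\bm\theta$ and $N$,
\begin{align}
\Delta_N\le\tfrac12\log N+\log M+4.
\end{align}
\end{theorem}
\begin{proof}
For a law $Q$ with finite second moment, let $F_Q(d)$ be the infimum of $I[X,Y]$ over couplings of $P$ and $Q$ with $\E\|X-Y\|^2\le d$. This function is convex and nonincreasing. The couplings form a weakly compact set on which information and distortion are lower semicontinuous. Therefore, wherever $F_Q(d)$ is finite, it is attained by some coupling $\pi_d$ and is right-continuous.

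If $F_Q(d')<\infty$ for some $d'<d$, then $F_Q$ has a subgradient $-\lambda$ at $d$, with
\begin{align}
0\le\lambda\le\frac{F_Q(d')-F_Q(d)}{d-d'}. \label{eq:slope}
\end{align}
In that case $\pi_d$ minimizes $I[X,Y]+\lambda\E\|X-Y\|^2$, so it is Gibbs with slope $\lambda$ by (F1).

Suppose first that $D$ is star-shaped. Take a feasible pair $(X,Y_0)$ with $I[X,Y_0]\le R+\eps^2$, where $0<\eps<0.1$. Let $W$ be $X$ plus independent Gaussian noise of variance $\theta_d/(4M)$ per coordinate, and let $Y_1$ be a conditionally independent copy of $X$ given $W$. Then $Y_1\sim P$. Its distortion is twice the minimum mean squared error \citep[cf.][]{blau2019}, and hence at most $\theta_d/2$. Also,
\begin{align}
I[X,Y_1]\le I[X,W]\le I[X,Y_0]+I[X,W\mid Y_0]\le R+\eps^2+\tfrac M2\log5.
\end{align}
Mix the two channels with weights $1-\eps$ and $\eps$. The output law $Q=(1-\eps)P_{Y_0}+\eps P$ meets the perception constraint because $D$ is star-shaped. Since mutual information is convex in the channel,
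\begin{align}
R\le F_Q(\theta_d)\le F_Q\big((1-\eps/2)\theta_d\big)\le R+\eps^2+\tfrac{\eps M}2\log5.
\end{align}
By Equation~\ref{eq:slope}, $\pi_{\theta_d}$ is Gibbs with $\lambda\theta_d\le2\eps+M\log5\le2M$. It is feasible, and Lemma~\ref{lem:var} gives $V\le171M^2$. Applying Lemma~\ref{lem:sim} and letting $\eps\to0$, we obtain $\Delta_N\le\frac12\log(2\pi e\cdot172NM^2)$. The claim follows because $2\pi e\cdot172<e^8$.

Now let $M=1$ and let $D$ be arbitrary. Take a feasible pair with information at most $R+\eps$, let $Q$ be its output law, and put $\pi=\pi_{\theta_d}$. For each $d>\theta_d$, the coupling $\pi_d$ is Gibbs and so has $V\le4$. By (F2),
\begin{align}
D_{\rm KL}[\pi\|\pi_d]\le F_Q(\theta_d)-F_Q(d)\to0\qquad(d\downarrow\theta_d).
\end{align}
By Pinsker's inequality, the densities with respect to $P\otimes Q$ converge in $L^1$, and hence almost everywhere along a sequence. In terms of such a density $p$, Equation~\ref{eq:V} reads
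\begin{align}
V=\frac12\iiint p(x,y)\,p(x',y)\log^2\frac{p(x',y)}{p(x,y)}\,P(dx)P(dx')Q(dy),
\end{align}
where the integrand is zero if either density vanishes. Fatou's lemma shows that $V\le4$ for $\pi$ as well. Lemma~\ref{lem:sim} and $\eps\to0$ give $\Delta_N\le\frac12\log(2\pi e(1+4N))$, which is less than claimed.
\end{proof}

\section{Lower bounds on the redundancy}
\label{sec:lower}

A feasible code need not simulate a product channel, so converses for channel simulation do not apply directly. We instead bound the probability of each quantization cell, in the spirit of the converses of \citet{zhang1997} and \citet{kostina2012}. For a real random variable $\xi$, let
\begin{align}
\tail[\xi]=\sup_{a\in\Real}\,e^a\,\Prob(\xi\ge a).
\end{align}
Markov's inequality gives $\tail[\xi]\le\E e^\xi$. For independent $\xi$ and $\xi'$, conditioning on $\xi'$ gives $\tail[\xi+\xi']\le\tail[\xi]\,\E e^{\xi'}$. In expressions such as $\tail[j(X,y)]$, the point $y$ is fixed and $X\sim P$.

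\begin{lemma}
\label{lem:cell}
Consider an $N$-letter code and a real function $j$ for which $j(X^N,Y^N)$ is integrable. Let $b$ be a measurable function with finitely many values, all positive, such that $\tail[j(X^N,y^N)]\le b(y^N)$ for almost every reconstruction $y^N$. Then
\begin{align}
H[K\mid U]\ge\E j(X^N,Y^N)-\E\log b(Y^N)-1.
\end{align}
\end{lemma}
\begin{proof}
Given $U$ and $K$, the reconstruction $y^N$ is fixed and $X^N$ has law $P^N$ conditioned on a cell $A$. Put $\xi=j(X^N,y^N)+\log P^N(A)-\log b(y^N)$. The definition of $\tail$ gives $P^N(\xi\ge t)\le e^{-t}P^N(A)$. The conditional probability of $\xi\ge t$ is therefore at most $e^{-t}$, and the conditional mean of $\xi$ is at most $1$. Average this and use $H[K\mid U]=-\E\log P^N(A)$.
\end{proof}

Our first example needs a linear code whose exponentially tilted weight distribution is spread over order $M$ values. We use a random tree code at its cutoff rate, an ensemble familiar from sequential decoding \citep[Section 6.9]{gallager1968}. Let $\tau=\sqrt2-1$, and let $|c|$ denote Hamming weight.

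\begin{lemma}
\label{lem:code}
For every $M\ge1$ there is a linear code $\code\subseteq\{0,1\}^M$ with the following property. If $c\in\code$ is drawn with probability proportional to $\tau^{|c|}$, then the largest atom of $|c|$ is at most $\min\{2^{-1/2},C/M\}$.
\end{lemma}
\begin{proof}
Let $k=\lfloor M/4\rfloor$. Draw independent $g_1,\dots,g_k\in\mathbb F_2^{2k}$, with $g_i$ uniform among vectors supported on the first $2i$ coordinates. For $u\in\mathbb F_2^k$ let $c_u=\sum_iu_ig_i$. The code $\code$ consists of the words $c_u$ followed by $n=M-2k\ge M/2$ arbitrary bits. Define
\begin{align}
a_h=\tau^h\,\#\{u:|c_u|=h\},\qquad\hat a(\omega)=\sum_ha_he^{\mathrm i\omega h},\qquad p=\frac\tau{1+\tau}=1-2^{-1/2}.
\end{align}
The fibers of $u\mapsto c_u$ have equal size. Hence $|c|$ has law $(a*\nu)/\hat a(0)$, where $\nu$ is the $\mathrm{Bin}(n,p)$ law. Its atoms are at most $1-p=2^{-1/2}$. For the other bound we may assume $k\ge64$.

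The \textit{level} of $u$ is the largest $i$ with $u_i=1$, or $0$ if $u=0$. There are $2^{i-1}$ vectors of level $i\ge1$. For each of them $c_u$ is uniform on the first $2i$ coordinates, so $\E\tau^{|c_u|}=((1+\tau)/2)^{2i}=2^{-i}$. Since $\sum_{r\ge0}\Prob(\mathrm{Bin}(r,p)=h)=1/p$, we get
\begin{align}
\E\hat a(0)=1+\frac k2,\qquad\E a_h=\mathbf 1\{h=0\}+\frac12\sum_{i=1}^k\Prob(\mathrm{Bin}(2i,p)=h)\le3. \label{eq:mean}
\end{align}

Two words of different levels are independent, so different levels contribute uncorrelated terms to $\hat a(\omega)$. Suppose that $u$ and $u'$ have level $i$ and $u+u'$ has level $l<i$. Then $c_u$ and $c_{u'}$ are independent and uniform on the first $2l$ coordinates, and they share independent uniform bits on the next $2(i-l)$. There are at most $2^{i-1}2^l$ such pairs. The contribution of level $i$ thus has second absolute moment at most
\begin{align}
\sum_{l<i}2^{i-1}2^l\,4^{-l}\Big(\frac{1+\tau^2}2\Big)^{2(i-l)}\le\frac12\sum_{r\ge1}0.7^r<2.
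\end{align}
Therefore $\E|\hat a(\omega)-\E\hat a(\omega)|^2\le2k$ for every $\omega$. The transform of $\nu$ has modulus at most $e^{-n\omega^2/C}$ on $[-\pi,\pi]$, so Fourier inversion gives
\begin{align}
\E\max_h\big|((a-\E a)*\nu)_h\big|\le\frac{\sqrt{2k}}{2\pi}\int_{-\pi}^\pi e^{-n\omega^2/C}d\omega\le C.
\end{align}
By Equation~\ref{eq:mean} and Markov's inequality, $\max_h(a*\nu)_h\le C$ with probability at least $3/4$. By Chebyshev's inequality, $\hat a(0)\ge k/4$ with probability at least $1-32/k\ge1/2$. Some realization has both properties.
\end{proof}

\begin{theorem}
\label{th:tree}
For every $M\ge1$ there are a source on $\{0,1\}^M$ and a threshold $\theta_d$ such that, under perfect realism and for all $N$,
\begin{align}
\Delta_N\ge\tfrac12\log N+\log M-C.
\end{align}
\end{theorem}
\begin{proof}
Let $X$ be uniform on the code of Lemma~\ref{lem:code}, and let $Y=X\oplus c$, with $c$ drawn independently as in that lemma. Put $\theta_d=\E|c|$. This pair is feasible, and its information density on $\code\times\code$ is
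\begin{align}
j_\code(x,y)=\gamma_\code-\lambda_0\|x-y\|^2,\qquad\gamma_\code=\log\frac{|\code|}{\sum_{c\in\code}\tau^{|c|}},\qquad\lambda_0=-\log\tau.
\end{align}
In any feasible code we have $Y_n\in\code$ and $\E j_\code(X_n,Y_n)\ge\gamma_\code-\lambda_0\theta_d=I[X,Y]\ge R$.

Fix $y^N\in\code^N$ and let $j=\sum_nj_\code(X_n,y_n)$. Under the probability measure $e^jP^N$, the variable $(N\gamma_\code-j)/\lambda_0$ is a sum of $N$ independent copies of $|c|$. Let $q_N$ be its largest atom. Changing measure and summing over the values $j\ge a$, which are spaced $\lambda_0$ apart, gives $e^aP^N(j\ge a)\le q_N\sum_{i\ge0}\tau^i$. By (F3) and Lemma~\ref{lem:code},
\begin{align}
\tail[j]\le\frac{q_N}{1-\tau}\le\frac{C_1}{M\sqrt N} \label{eq:treetail}
\end{align}
for an absolute constant $C_1$. Lemma~\ref{lem:cell} completes the proof.
\end{proof}

To obtain the full $\log N$, we use sources made of clusters of decreasing probability and increasing difficulty. A block of $N$ samples typically meets a cluster of probability about $1/N$. The next lemma shows that a code must pay for this cluster.

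\begin{lemma}
\label{lem:cluster}
Let the source have a label $J=J(X)$ with $\Prob(J=l)=2^{-l}$ for $l\ge1$. Let $0<T_l\le T_{l+1}\le4T_l$, let $m=\lfloor\log_2N\rfloor+1$, and let $k\ge1$ be an integer with $2^k\ge N\max\{1,T_m\}$. Consider an $N$-letter code. Suppose that for each $n$ there are a real function $j_n$ and a labelling of the values of $Y_n$ such that, for almost every such value $y$,
\begin{itemize}
\item[(i)] $j_n(X_n,Y_n)$ is integrable with mean at least $R$,
\item[(ii)] $\E e^{j_n(X,y)}\le1+2^{-k}$,
\item[(iii)] $\tail[j_n(X,y)]\le7/T_l$ if $y$ has label $l\le k$,
\item[(iv)] the labels of $X_n$ and $Y_n$ differ with probability at most $2^{-k}$.
\end{itemize}
Then $H[K\mid U]\ge NR+\log T_m-6$.
\end{lemma}
\begin{proof}
We have $(1+2^{-k})^N\le e$. By (ii) and (iii), Lemma~\ref{lem:cell} applies to $j=\sum_nj_n$ with
\begin{align}
b(y^N)=e\min\big(\{1\}\cup\{7/T_l:l\le k\text{ is the label of some }y_n\}\big).
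\end{align}
Let $G=\max\{0,m-\max_nJ(X_n)\}$. For $0\le i<m$ we have $\Prob(G>i)=(1-2^{i+1-m})^N\le\exp(-2^i)$, and so $\E G\le0.53$.

Let $\mathcal E$ be the event that, for every $n$, the labels of $X_n$ and $Y_n$ agree and are at most $k$. Its complement has probability at most $2N2^{-k}\le2/\max\{1,T_m\}$. On $\mathcal E$ we have $b(Y^N)\le7e\,4^G/T_m$, while $b\le e$ always. Since $(\log t)/t\le1/e$,
\begin{align}
-\E\log b(Y^N)\ge\log T_m-\log(7e)-0.53\log4-2/e\ge\log T_m-5.
\end{align}
Now use (i).
\end{proof}

Taking tree codes as clusters shows that Equation~\ref{eq:tw} is optimal when the dimension is unrestricted.

\begin{theorem}
\label{th:rate}
For every $N\ge1$ and $\rho\ge3$ there are a finite-dimensional source with finite second moment and a threshold $\theta_d$ such that, under perfect realism,
\begin{align}
R\le\rho\quad\text{and}\quad\Delta_N\ge\log(N\rho)-C.
\end{align}
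\end{theorem}
\begin{proof}
Let $m=\lfloor\log_2N\rfloor+1$ and $T_l=2^{l-|l-m|}\rho/(7C_1)$, and choose $k$ as in Lemma~\ref{lem:cluster}. Let $\code_l$ be the code of Lemma~\ref{lem:code} with length $M_l=\lceil C_1T_l\rceil\le M_m$, padded with zeros to length $M_m$. The source is $X=(LJ,X')$, where $\Prob(J=l)=2^{-l}$, the vector $X'$ is uniform on $\code_J$, and $L$ is large.

Consider the reference pair that keeps $J$ and acts on $X'$ as in Theorem~\ref{th:tree}. Let $\theta_d$ be its distortion, which does not depend on $L$. Since $H[J]=2\log2$,
\begin{align}
R\le H[X]\le\Big(2+\sum_l2^{-l}M_l\Big)\log2\le(3+3\rho/7)\log2\le\rho.
\end{align}
The function
\begin{align}
j(x,y)=J(x)\log2+\gamma_{\code_{J(x)}}-\lambda_0\|x-y\|^2
\end{align}
equals the information density of the reference pair whenever the labels agree. Its mean under any feasible pair is at least its mean under the reference pair, which proves (i).

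Fix $y$ with label $l$. The event $J=l$ contributes $1$ to $\E e^{j(X,y)}$, and by Equation~\ref{eq:treetail} it contributes at most $1/T_l$ to $\tail[j(X,y)]$. All other labels together contribute at most $2^{M_m+1}\sum_{i\ge1}e^{-\lambda_0L^2i^2}$ to either quantity. Finally, the labels of a feasible pair differ with probability at most $\theta_d/L^2$. Thus (ii)--(iv) hold for large $L$. The claim follows from Lemma~\ref{lem:cluster} and $T_m\ge N\rho/(7C_1)$.
\end{proof}

This example has dimension of order $N\rho$, and Theorem~\ref{th:convex} shows that its dimension must grow with $N$. Without convexity the slope is no longer bounded, and two dimensions suffice. We replace the tree codes by a channel that reports the angle of a planar point with a precision determined by its radius.

\begin{theorem}
\label{th:nonconvex}
Let $M\ge2$. Let $w_1,w_2,\dots$ be positive, with $\sum_lw_l\le1$ and $\frac12\le w_{l+1}/w_l\le2$. There are a source in $\Real^M$ with finite second moment, a divergence, and thresholds such that for all $N$,
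\begin{align}
\Delta_N\ge\log N+\log M+\log w_m-C,\qquad m=\lfloor\log_2N\rfloor+1.
\end{align}
\end{theorem}
\begin{proof}
\textit{The source.} Put $\epsilon=10^{-6}$ and $T_l=\epsilon M2^lw_l$, so that $T_l\le T_{l+1}\le4T_l$. Let $\Prob(J=l)=2^{-l}$, and given $J$ let $S$ be uniform on $[0,T_J]$. Independently, let $\Phi$ be uniform on $[-\pi,\pi]$ and $B$ uniform on $\{\pm1\}^{M-2}$. With $e_1$ the first unit vector and $L\ge4\sqrt M$ to be chosen, define
\begin{align}
X=LJe_1+Z,\qquad Z=(r\cos\Phi,\ r\sin\Phi,\ B),\qquad r=\frac{e^{2S}-1}{e^{2T_J}-1}.
\end{align}
Then $\|Z\|^2\le M$, and $\sigma^2=\E\|Z\|^2$ is at least $M/40$. The latter is clear for $M\ge3$. For $M=2$ it holds because $T_1\le1/2$, so that $r\ge4S/(7T_1)$ when $J=1$. Set
\begin{align}
\theta_d=\tfrac32\sigma^2\quad\text{and}\quad R^*=2\log2+3\epsilon M.
\end{align}

A point $Lle_1+z$ with $\|z\|^2\le M$ has \textit{label} $l$ and \textit{offset} $z$. For points $x,y$ with labels $l,l'$ and offsets $z,\zeta$, let
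\begin{align}
\psi(x,y)=\|z\|^2+\|\zeta\|^2-\|x-y\|^2.
\end{align}
If $l=l'$, then $\psi=2\langle z,\zeta\rangle$. Otherwise $\|x-y\|\ge L|l-l'|/2$, and so $\psi\le-L^2(l-l')^2/8$. For $\lambda>0$ and $y$ with label $l'$, this gives
\begin{align}
\E\big[2^Je^{\lambda\psi(X,y)}\mathbf 1\{J\ne l'\}\big]\le\eta(\lambda):=2\sum_{i\ge1}e^{-\lambda L^2i^2/8}. \label{eq:cross}
\end{align}
We will also use the Donsker--Varadhan inequality in the form
\begin{align}
I[X,Y]\ge\E j(X,Y)-\log\sup_y\E e^{j(X,y)}, \label{eq:dv}
\end{align}
where $y$ ranges over the possible values of $Y$.

\smallskip\noindent\textit{Perfect realism is expensive.} Suppose that $Y\sim P$ and $\E\|X-Y\|^2\le\theta_d$. Take $j(x,y)=J(x)\log2+\beta\psi(x,y)$ with $\beta=1/320$. Then $\E j\ge2\log2+\beta\sigma^2/2$. Hoeffding's lemma and Equation~\ref{eq:cross} give $\E e^{j(X,y)}\le e^{2\beta^2M}+\eta(\beta)$. We fix $L$ so large that Equation~\ref{eq:dv} yields
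\begin{align}
I[X,Y]\ge2\log2+\frac M{51200}-\eta(\beta)\ge R^*+\epsilon M. \label{eq:costP}
\end{align}

\smallskip\noindent\textit{The angular channel.} For $\kappa\ge0$, let
\begin{align}
\Lambda(\kappa)=\log\E e^{\kappa\cos\Phi}\ge0,\qquad v_\kappa(\phi)=\kappa\cos\phi-\Lambda(\kappa),\qquad s=\tfrac12\log(1+\kappa).
\end{align}
Thus $e^{v_\kappa}$ is the von Mises density relative to the uniform law. Restricting the expectation in $\Lambda$ to $|\Phi|\le e^{-s}$ shows that
\begin{align}
v_\kappa(\phi)\le s+c_0-\kappa(1-\cos\phi),\qquad c_0=\log(\pi\sqrt e). \label{eq:vm}
\end{align}
The relative entropy $\chi(\kappa)=\E[e^{v_\kappa(\Phi)}v_\kappa(\Phi)]$ is continuous and tends to infinity with $\kappa$. It satisfies $\chi(\kappa)\le\min\{\kappa,s+c_0\}\le5s$, as one checks separately for $s\le1/2$ and $s>1/2$.

Now let $\kappa$ be random and independent of $\Phi$, and suppose that $s$ has a density bounded by $1/T$. By Equation~\ref{eq:vm}, the event $v_\kappa(\Phi)\ge a$ requires $u:=s+c_0-a\ge0$ and $e^{2s}(1-\cos\Phi)\le u+2$. Because $1-\cos\phi\ge2\phi^2/\pi^2$, its probability given $s$ is at most $e^{-s}\sqrt{1+u/2}\le e^{-s}(1+u/4)$. Hence
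\begin{align}
\tail[v_\kappa(\Phi)]\le\frac{e^{c_0}}T\int_0^\infty e^{-u}(1+u/4)\,du\le\frac{6.5}T. \label{eq:vmtail}
\end{align}

\smallskip\noindent\textit{Cheaper reconstruction laws.} Fix $k\ge1$. For $\alpha\ge1$, let $\kappa(X)=\alpha(e^{2S}-1)$ if $J\le k$, and $\kappa(X)=0$ otherwise. At $\alpha=1$ we have $\E\chi(\kappa)\le5\,\E S\le2.5\epsilon M$. This mean is continuous and unbounded in $\alpha$, so we can fix $\alpha\ge1$ with
\begin{align}
\E\chi(\kappa)=3\epsilon M+\epsilon M/k.
\end{align}
Given $J=l\le k$ we have $ds/dS\ge1$, so Equation~\ref{eq:vmtail} applies with $T=T_l$.

For a large slope $\lambda$, put $\varrho_l=\alpha(e^{2T_l}-1)/(2\lambda)$ for $l\le k$ and $\varrho_l=0$ for $l>k$. Define
\begin{align}
\tilde Y=LJe_1+\varrho_J(\cos\Psi,\sin\Psi,0,\dots,0),
\end{align}
where, given $X$, the angle $\Psi-\Phi$ has density $e^{v_{\kappa(X)}}$. Given $J$, the angle $\Psi$ is uniform modulo $2\pi$. Therefore $I[X,\tilde Y]=H[J]+\E\chi(\kappa)=R^*+\epsilon M/k$. Since $2\lambda r\varrho_J=\kappa(X)$, the function
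\begin{align}
j(x,y)=J(x)\log2-\Lambda(\kappa(x))+\lambda\psi(x,y)
\end{align}
equals the information density of $(X,\tilde Y)$ whenever the labels agree. As $\lambda\to\infty$, we have $\varrho=\max_l\varrho_l\to0$ and $\tilde d=\E\|X-\tilde Y\|^2\to\sigma^2$.

Consider any pair $(X,Y')$ with $Y'\sim P_{\tilde Y}$ and distortion at most $\tilde d$. The function $j$ is a sum of a function of $x$, a function of $y$, and $-\lambda\|x-y\|^2$. Hence $\E j(X,Y')\ge R^*+\epsilon M/k$. Equations~\ref{eq:cross} and~\ref{eq:vmtail} give
\begin{align}
\E e^{j(X,y)}\le1+\eta(\lambda),\qquad\tail[j(X,y)]\le6.5/T_l+\eta(\lambda),
\end{align}
the second for $y$ with label $l\le k$. Furthermore, $\|X-Y'\|^2$ is at least $\|Z\|^2-2\varrho\sqrt M$ when the labels agree, and at least $L^2/4\ge\|Z\|^2+3M$ when they differ. They therefore differ with probability at most $(\tilde d-\sigma^2+2\varrho\sqrt M)/(3M)$, which tends to zero.

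We fix $\lambda$ so large that $\tilde d\le\theta_d$, that $\eta(\lambda)\le\epsilon M/(2k)$, and that (ii)--(iv) of Lemma~\ref{lem:cluster} hold for all such pairs. Let $Q_k$ be the law of $\tilde Y+(\theta_d-\tilde d)^{1/2}e_1$. Since $\E\tilde Y=\E X$, this shift adds exactly $\theta_d-\tilde d$ to the distortion of every coupling. The couplings of $P$ and $Q_k$ with distortion at most $\theta_d$ are thus the shifts of the pairs just considered, and we carry $j$ and the labels over to them. By Equation~\ref{eq:dv}, each has
\begin{align}
I[X,Y]\ge R^*+\epsilon M/(2k). \label{eq:costQ}
\end{align}

\smallskip\noindent\textit{The divergence.} Each $Q_k$ has atoms and so differs from $P$. Set $D[P,Q_k]=D[Q_k,P]=1$ for all $k$, give every other pair of distinct laws the value $2$, and let $\theta_D=1$. The admissible reconstruction laws are exactly $P,Q_1,Q_2,\dots$ The information $R^*+\epsilon M/k$ is attained for every $k$, so Equations~\ref{eq:costP} and~\ref{eq:costQ} show that $R=R^*$.

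Take a feasible $N$-letter code and let $k_0=\lceil2\log_2(NM)\rceil\le4\sqrt{NM}$. Let $\mathcal B$ be the set of letters whose reconstruction law is not among the $Q_k$ with $k\ge k_0$. Each of these letters has $I[X_n,Y_n]\ge R+\epsilon M/(2k_0)$. If $|\mathcal B|\ge N/2$, we apply Equation~\ref{eq:split} to all letters and use $t\ge2\log t$ to get
\begin{align}
H[K\mid U]-NR\ge\frac{\epsilon NM}{4k_0}\ge\frac{\epsilon\sqrt{NM}}{16}\ge\log(NM)-C.
\end{align}
Otherwise, regard $(U,X_{\mathcal B})$ as the shared randomness of a code for the remaining $N'>N/2$ letters. Lemma~\ref{lem:cluster} applies to this code with $k=k_0$, because $T_m\le NM$. As $\lfloor\log_2N'\rfloor+1\in\{m-1,m\}$, it gives
\begin{align}
H[K\mid U,X_{\mathcal B}]\ge N'R+\log(T_m/4)-6.
\end{align}
Equation~\ref{eq:split} and $T_m\ge\epsilon NMw_m$ complete the proof.
\end{proof}

Combining the bounds gives our main result.

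\begin{theorem}
\label{th:main}
Consider squared error and sources in $\Real^M$ with finite second moment. In (a) and (b), $N$ and $M$ are arbitrary and $O(1)$ is bounded by an absolute constant.
\begin{itemize}
\item[(a)] For every star-shaped divergence, the supremum of $\Delta_N$ over sources and thresholds is $\frac12\log N+\log M+O(1)$.
\item[(b)] The supremum of $\Delta_N$ over sources, thresholds and all divergences is $\frac12\log N+O(1)$ if $M=1$, and $\log N+\log M+O(1)$ if $M\ge2$.
\item[(c)] For each $M\ge2$, there is a single choice of source, divergence and thresholds for which $\Delta_N/\log N\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) and the case $M=1$ of (b) follow from Theorems~\ref{th:convex} and~\ref{th:tree}. The rest follows from Theorems~\ref{th:any} and~\ref{th:nonconvex}. For (b) take $w_l=2^{-|l-m|}/3$, where $m$ belongs to the given $N$. For (c) take $w_l=(l+2)^{-2}$.
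\end{proof}

\section{Discussion}

For squared error, the bound of \citet{theis2021} is optimal up to a constant in the parameters it uses, once the allowed rate is at least 3 nats (Theorem~\ref{th:rate}). Knowing the dimension removes its dependence on the rate. Convexity then permits the further step from $\log N$ to $\frac12\log N$, because mixing in a small amount of perfectly realistic output bounds the slope of a nearly optimal coupling. The resulting guarantee of $\frac12\log N+\log M+4$ nats needs no density, no moment beyond the second, and no minimizer of the RDPF. Setting $\theta_D=\infty$ gives the same guarantee for the classical rate--distortion function. Passing from $H[K\mid U]$ to the length of a prefix code adds at most one bit.

The divergence in Theorem~\ref{th:nonconvex} is a metric, but it was built for the purpose. Its set of admissible laws is not weakly closed, and the infimum defining the RDPF is not attained. The example marks the limit of what can be proved for arbitrary divergences, while the usual divergences fall under Theorem~\ref{th:convex}. We do not know whether Theorem~\ref{th:main}(c) can hold with a closed set of admissible laws. We have not optimized the constants, which are large in the lower bounds. Finally, our lower bounds also apply to codes with limited or no shared randomness, whereas our upper bounds use an unlimited supply.

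\end{document}
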